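# Dimension-Free Gauss Inequalities for Self-Decomposable Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract** Gauss showed that unimodality improves the Chebyshev inequality by a factor of 4/9. For star-unimodal random vectors the corresponding bound can be computed by semidefinite programming, but the improvement disappears as the dimension grows. We show that self-decomposability yields an improvement that survives in every dimension. If the covariance matrix is nonsingular and the generalized Chebyshev bound $B$ for leaving an open convex set is below $1/7$, then the worst-case probability over all self-decomposable distributions with the same mean and covariance lies between $(1-7B)B/e$ and $B/(e(1-7B))$. For polytopes, a single semidefinite program therefore determines it up to a relative error $O(B)$, uniformly in the dimension and the number of facets. No symmetry or knowledge of a mode is required. For $B$ below an absolute constant, which we do not estimate, we also determine the best possible dimension-free inequality exactly. It is given by an explicit formula involving the gamma function.

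## 1 Introduction

A random variable $\xi$ with mean $\mu$ and standard deviation $\sigma$ satisfies the Chebyshev inequality $\mathbb P(|\xi-\mu|\ge\kappa\sigma)\le\kappa^{-2}$. Gauss [7] proved that

$$\mathbb P(|\xi-\mu|\ge\kappa\sigma)\le\frac{4}{9\kappa^2}\qquad\text{for }\kappa>2/\sqrt3 \tag{1}$$

if the distribution is unimodal with mode $\mu$. Vysochanskij and Petunin [21] removed the condition on the mode for $\kappa^2\ge 8/3$.

Multivariate versions of these inequalities concern the worst-case probability

$$\sup_{\mathbb P\in\mathscr P}\mathbb P(\xi\notin\Xi),$$

where $\Xi\subseteq\mathbb R^n$ is a confidence region and $\mathscr P$ is an ambiguity set of distributions with given mean and covariance [3, 15]. When $\Xi$ is a polytope and $\mathscr P$ is otherwise unrestricted, Vandenberghe et al. [20] express this quantity as a semidefinite program (SDP). Van Parys, Goulart and Kuhn [19] obtain an exact SDP for distributions that are $\alpha$-unimodal, in the sense of Olshen and Savage [14], about a known mode. In their analogue of (1), the factor $4/9$ becomes

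$$c_\alpha=\Big(\frac{2}{\alpha+2}\Big)^{2/\alpha}; \tag{2}$$

see also [8]. A density that decreases along rays from its mode is called star-unimodal and corresponds to $\alpha=n$. Since $c_n\to1$, this assumption loses its value in high dimensions [19, Section 6].

The purpose of this paper is to show that another classical property retains its value in all dimensions. A distribution is *self-decomposable*, or of *class L*, if it can be recovered from each of its contractions by adding independent noise. These distributions are the limits of normalized sums of independent, individually negligible random vectors. They are also the stationary distributions of the system $\mathrm dx_t=-x_t\,\mathrm dt+\mathrm dL_t$ driven by a Lévy process $L$ [17, Sections 15 and 17]. The class is closed under affine maps and independent sums. It contains the multivariate normal and Student distributions, as well as all affine images of independent gamma, Laplace, logistic and lognormal variables [18].

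Yamazato [23] proved that univariate distributions of class L are unimodal, and Wolfe [22] proved a multivariate version for symmetric distributions. These theorems lead to the factors $4/9$ and $c_n$, respectively. We prove that the correct factor for rare events is

$$\lim_{\alpha\downarrow0}c_\alpha=\frac1e$$

in every dimension, with or without symmetry. Class L thus occupies the end $\alpha=0$ of the scale (2), although the only $0$-unimodal probability distribution is a point mass.

Other sharp inequalities under shape constraints include the recent univariate results for log-concave distributions in [9]. Deviation inequalities for infinitely divisible vectors, such as those in [4, 10], use information beyond the covariance. Samuels [16] determined the exact Markov inequality for sums of independent nonnegative variables at large thresholds. Our argument is guided by the familiar principle that a large deviation of a heavy-tailed infinitely divisible law is caused by a single jump [6], which we need here uniformly over all distributions and dimensions. To the best of our knowledge, the inequalities below are new even for $n=1$.

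*Notation.* We write $|x|$ for the Euclidean norm, $x\cdot y$ for the inner product and $\log_+t=\max\{\log t,0\}$. Euler's constant is denoted by $\gamma$. A constant is *absolute* if it depends on neither the distribution nor the dimension.

## 2 Dimension-free Gauss inequalities

We first state the main results and defer their proofs to Sections 4 and 5. Throughout, $\Xi\subseteq\mathbb R^n$ is a nonempty open convex set. Let $\mathscr P(\mu,\Sigma)$ be the set of all distributions with mean $\mu$ and covariance matrix $\Sigma\succ0$. The generalized Chebyshev bound is

$$B=\sup_{\mathbb P\in\mathscr P(\mu,\Sigma)}\mathbb P(\xi\notin\Xi).$$

**Theorem 1 (Generalized Chebyshev bounds [11, 20])** *The number $B$ is the infimum of $\mathbb E f(\xi)$ over all nonnegative quadratic polynomials $f$ with $f\ge1$ outside $\Xi$, where $\xi$ has mean $\mu$ and covariance $\Sigma$. If $\Xi$ is an intersection of $k$ open half-spaces, then $B$ is the optimal value of an SDP of size polynomial in $n$ and $k$.*

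**Definition 1 (Self-decomposability)** A random vector $\xi$ is self-decomposable if, for every $c\in(0,1)$, it has the same distribution as $c\xi+\eta_c$ for some random vector $\eta_c$ independent of $\xi$.

Let $\mathscr L(\mu,\Sigma)$ consist of the self-decomposable members of $\mathscr P(\mu,\Sigma)$, and define

$$B_{\mathrm L}=\sup_{\mathbb P\in\mathscr L(\mu,\Sigma)}\mathbb P(\xi\notin\Xi).$$

Class L is not closed under mixtures, so this is not a linear moment problem, and the Choquet approach of [15, 19] does not apply directly. Nevertheless, the SDP of Theorem 1 determines $B_{\mathrm L}$ up to a small relative error.

**Theorem 2 (Dimension-free Gauss bounds)** *If $\Xi$ is open and convex, $\Sigma\succ0$ and $B<1/7$, then*

$$\frac Be\,(1-7B)\ \le\ B_{\mathrm L}\ \le\ \frac Be\cdot\frac1{1-7B}. \tag{3}$$

The upper bound improves on the Chebyshev bound for $B\le0.09$. For $B\le1/41$ it improves on it by more than the univariate factor $4/9$.

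Our second result identifies the best possible inequality at small levels. For $s>0$ define

$$q(\lambda,s)=\frac{e^{-\gamma\lambda}}{\Gamma(1+\lambda)}\Big(\frac\lambda s\Big)^{\lambda},\qquad G(s)=1-\min_{0\le\lambda\le s}q(\lambda,s), \tag{4}$$

with $q(0,s)=1$. The function $G$ is continuous and nondecreasing. Since $\log q(\lambda,s)=\lambda\log(\lambda/s)+O(\lambda^2)$, we have $G(s)=s/e+O(s^2)$.

**Theorem 3 (Sharp Gauss inequality for class L)** *There is an absolute constant $s_0\in(0,1)$ with the following properties.*

*(i) If $\xi\in\mathbb R^n$ is self-decomposable, $c\in\mathbb R^n$, $r>0$ and $s=\mathbb E|\xi-c|^2/r^2\in(0,s_0)$, then*

$$\mathbb P(|\xi-c|\ge r)\le G(s). \tag{5}$$

*(ii) If $\Xi$ is open and convex, $\Sigma\succ0$ and $0<B<s_0$, then $B_{\mathrm L}\le G(B)$.*

*(iii) For every $s\in(0,s_0)$ there are rotation-invariant self-decomposable vectors $\xi_n\in\mathbb R^n$ with $\mathbb E|\xi_n|^2=s$ and $\mathbb P(|\xi_n|\ge1)\to G(s)$ as $n\to\infty$.*

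For the unit ball, $\mu=0$ and $\Sigma=(s/n)\mathbb I$, we have $B=s$. Hence (iii) shows that $G$ cannot be lowered in either (i) or (ii) without making it depend on further data.

Section 3 describes the representation of class L that takes the place of a Choquet representation. Section 4 proves Theorem 2, and Section 5 proves Theorem 3. Section 6 discusses consequences.

## 3 Poisson representations

We use the following form of the representation theorem for class L; see [12] and [17, Theorem 17.5 and Corollary 25.8]. A vector $\xi$ with finite second moments is self-decomposable if and only if

$$\log\mathbb E e^{\mathrm iu\cdot\xi}=\mathrm iu\cdot\mu-\tfrac12u^\top Qu+\int\!\!\int_0^1\big(e^{\mathrm itu\cdot v}-1-\mathrm itu\cdot v\big)\frac{\mathrm dt}t\,\rho(\mathrm dv) \tag{6}$$

for some $\mu$, some $Q\succeq0$ and some measure $\rho$ on $\mathbb R^n\setminus\{0\}$ with $\int|v|^2\rho(\mathrm dv)<\infty$. Its mean is then $\mu$, and its covariance matrix is $Q+\frac12\int vv^\top\rho(\mathrm dv)$. We call $\rho$ the *driving measure*.

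**Definition 2 (Elementary distributions)** A distribution of the form (6) is elementary if $Q=0$ and $\rho$ is finite.

Suppose that $\xi$ is elementary and $\Lambda=\rho(\mathbb R^n)>0$. Let $T_1<T_2<\cdots$ be the points of a Poisson process of rate $\Lambda$ on $(0,\infty)$, and let $v_1,v_2,\dots$ be independent samples from $\rho/\Lambda$. Then, in distribution,

$$\xi=\mu-m+D,\qquad m=\int v\,\rho(\mathrm dv),\qquad D=\sum_{j\ge1}e^{-T_j}v_j.$$

Factoring out the first weight gives

$$D=US,\qquad U=e^{-T_1},\qquad S=\sum_{j\ge1}t_jv_j=v_1+D', \tag{7}$$

where $t_j=e^{-(T_j-T_1)}$. Here $U$, $v_1$ and $D'$ are independent, $D'$ has the distribution of $D$, and $\mathbb P(U\le u)=u^\Lambda$ for $u\in[0,1]$. The points $t_2,t_3,\dots$ form a Poisson process of intensity $\Lambda\,\mathrm dt/t$ on $(0,1)$.

In the language of [19], equation (7) expresses $D$ as a mixture of radial $\Lambda$-unimodal distributions. The worst-case distributions below have small $\Lambda$, which explains the appearance of $\lim_{\alpha\downarrow0}c_\alpha$.

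**Lemma 1 (Reduction)** *Let $\Phi$ be continuous on $(0,\bar s)$. Suppose that $\mathbb P(|\xi|\ge1)\le\Phi(s)$ for all elementary vectors, in all dimensions, with $s=\mathbb E|\xi|^2\in(0,\bar s)$. Then the same holds for all self-decomposable vectors, and $B_{\mathrm L}\le\Phi(B)$ whenever $0<B<\bar s$.*

*Proof* Given (6), write $Q+\frac12\int_{|v|\le\varepsilon}vv^\top\rho(\mathrm dv)=\sum_iw_iw_i^\top$ with at most $n$ nonzero vectors $w_i$. Let $\xi_\varepsilon$ be elementary with mean $\mu$ and driving measure

$$\rho|_{\{|v|>\varepsilon\}}+\varepsilon^{-2}\sum_i(\delta_{\varepsilon w_i}+\delta_{-\varepsilon w_i}).$$

It has the same covariance as $\xi$ and, by (6), converges weakly to $\xi$ as $\varepsilon\downarrow0$. For $t<1$ close to $1$,

$$\mathbb P(|\xi|\ge1)\le\liminf_{\varepsilon\downarrow0}\mathbb P(|\xi_\varepsilon|>t)\le\Phi(s/t^2).$$

Letting $t\uparrow1$ proves the first claim.

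Every polynomial $f$ in Theorem 1 has the form $f(x)=|Ax+c|^2$ for an affine map into $\mathbb R^{n+1}$. The vector $A\xi+c$ is self-decomposable and has norm at least $1$ when $\xi\notin\Xi$. Apply the first claim and let $\mathbb Ef(\xi)$ tend to $B$. □

The next identity expresses the stationarity of $\xi$ for the system mentioned in Section 1. Identities of this type underlie Stein's method for class L [1].

**Lemma 2 (Stationarity identity)** *If $\xi$ is elementary and $g$ has a bounded Lipschitz gradient, then*

$$\mathbb E[\xi\cdot\nabla g(\xi)]=\mu\cdot\mathbb E\nabla g(\xi)+\int\Delta(v)\,\rho(\mathrm dv), \tag{8}$$

*where $\Delta(v)=\mathbb E[g(\xi+v)-g(\xi)-v\cdot\nabla g(\xi)]$.*

*Proof* The case $\Lambda=0$ is trivial. Otherwise put $z=\mu-m$. By (7) and integration by parts,

$$\mathbb E[D\cdot\nabla g(z+D)]=\Lambda\,\mathbb E\int_0^1u^\Lambda\frac{\mathrm d}{\mathrm du}g(z+uS)\,\mathrm du=\Lambda\,\mathbb E[g(z+S)-g(z+D)].$$

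The right-hand side equals $\int\mathbb E[g(\xi+v)-g(\xi)]\,\rho(\mathrm dv)$. Adding $z\cdot\mathbb E\nabla g(\xi)$ gives (8). □

## 4 Generalized Gauss bounds for class L

### 4.1 An upper bound

The function $g(x)=\log_+|x|$ satisfies $x\cdot\nabla g(x)=1$ outside the unit ball and $g(x)\le|x|^2/(2e)$. We apply Lemma 2 to a smoothed version of it.

**Proposition 1** *If $\xi$ is elementary and $s=\mathbb E|\xi|^2\in(0,1/7)$, then $\mathbb P(|\xi|\ge1)\le s/(e(1-7s))$.*

*Proof* Put $\delta=3s$, $a=1-\delta$ and $\kappa=e^{\delta-1}$. Let $g(x)=\varphi(|x|)$, where

$$\varphi(r)=\begin{cases}0&r\le a,\\ (r-a)^2/(2\delta)&a\le r\le1,\\ \delta/2+\log r&r\ge1.\end{cases}$$

Define $W=\mathbb E[\xi\cdot\nabla g(\xi)]$ and $y=\mathbb E\nabla g(\xi)$. Since $r-a\le\delta r$ for $r\le1$, we have $\mathbf 1_{\{r\ge1\}}\le r\varphi'(r)\le r^2$. As $\varphi'$ vanishes below $a$, it follows that

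$$\mathbb P(|\xi|\ge1)\le W\le s,\qquad |y|\le W/a.$$

We first bound $\Delta(v)$ for $|v|\le a$. The function $|x|^2/(2\delta)-g(x)$ is convex, because its radial profile is convex and nondecreasing. Therefore

$$g(x+v)-g(x)-v\cdot\nabla g(x)\le\frac{|v|^2|x|^2}{2\delta a^2} \tag{9}$$

when $|x|\ge a$. When $|x|<a$, the left-hand side is $g(x+v)\le(|x|+|v|-a)_+^2/(2\delta)$. Moreover, $|x|+|v|-a\le|x||v|/a$ because $(a-|x|)(a-|v|)\ge0$. Thus (9) holds for all $x$, and

$$\Delta(v)\le\tfrac12\kappa_1|v|^2,\qquad\kappa_1=\frac1{3a^2}.$$

For $|v|>a$ we use $0\le\varphi(r)\le\kappa r^2/2$. This follows from $\log(\kappa r^2)\le\kappa r^2-1$ when $r\ge1$, and from $\varphi(r)\le\delta r^2/2$ and $\delta\le\kappa$ when $r\le1$. We obtain

$$\Delta(v)\le\frac\kappa2\big(s+2\mu\cdot v+|v|^2\big)-v\cdot y\le\tfrac12\kappa_2|v|^2,\qquad\kappa_2=\kappa+\frac{\kappa s}{a^2}+\frac2a|\kappa\mu-y|.$$

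Since $\frac12\int|v|^2\rho(\mathrm dv)=s-|\mu|^2$, Lemma 2 gives

$$W\le\mu\cdot y+(s-|\mu|^2)\max\{\kappa_1,\kappa_2\}.$$

Suppose first that $\kappa_1\ge\kappa_2$. Completing the square in $\mu$ yields $W\le s\kappa_1+|y|^2/(4\kappa_1)\le s\kappa_1+\frac34sW$. As $a^2(1-\frac34s)\ge1-7s$, we find $W\le s/(3(1-7s))$, which suffices.

Suppose now that $\kappa_2>\kappa_1$. Choose a vector $w$ with $|w|=2s/a$ and $w\cdot(\kappa\mu-y)=|w||\kappa\mu-y|$. Completing the square again,

$$\begin{aligned}W&\le\kappa s+\frac{\kappa s^2}{a^2}+\mu\cdot y-\kappa|\mu|^2+w\cdot(\kappa\mu-y)\\&\le\kappa s+\frac{\kappa s^2}{a^2}+\frac{|y-\kappa w|^2}{4\kappa}\ \le\ \kappa s+\frac{\kappa s^2}{a^2}+\frac{(W+2\kappa s)^2}{4\kappa a^2}.\end{aligned}$$

Write $W=\kappa s(1+\theta)$. Then $\theta\le e-1<2$, because $W\le s$. If $\theta>0$, the last display gives

$$a^2\theta\le s\Big(\frac{13}4+\frac32\theta+\frac{\theta^2}4\Big)\le s\Big(\frac{13}4+2\theta\Big),$$

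that is, $(1-8s+9s^2)\theta\le13s/4$. The polynomial

$$16(1-8s+9s^2)-13(1-7s)=3-37s+144s^2$$

is everywhere positive. Hence $\theta\le4s/(1-7s)$, which is also true if $\theta\le0$. We conclude that

$$W\le\frac se\cdot\frac{e^{3s}(1-3s)}{1-7s}\le\frac s{e(1-7s)}.\qquad\square$$

### 4.2 Nearly worst-case distributions

The lower bound in (3) is constructive. It converts a nearly optimal distribution for the Chebyshev problem into a driving measure.

*Proof of Theorem 2* We may assume $B>0$. The upper bound follows from Proposition 1 and Lemma 1.

For the lower bound, translate so that $\mu=0$. We use the sharp one-sided Chebyshev inequality [13]: for $a\ne0$ and $t>0$,

$$\sup_{\mathbb P\in\mathscr P(0,\Sigma)}\mathbb P(a\cdot\xi\ge t)=\frac{a^\top\Sigma a}{a^\top\Sigma a+t^2}. \tag{10}$$

If $0\notin\Xi$, then separation and (10) with $t\downarrow0$ would give $B=1$. Thus $0\in\Xi$. For each $x\notin\Xi$ there is consequently a vector $a$ with $a\cdot x=1$ and $a\cdot x'<1$ for all $x'\in\Xi$. By (10), it satisfies $a^\top\Sigma a\le B/(1-B)$.

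Fix $\beta\in(0,B)$. By restricting a suitable member of $\mathscr P(0,\Sigma)$ and reducing its mass, we obtain a measure $\nu$ on $\mathbb R^n\setminus\Xi$ of mass $\beta$ with $\int xx^\top\nu(\mathrm dx)\preceq\Sigma$. Let $\rho$ be $2/e$ times the image of $\nu$ under $x\mapsto\sqrt e\,x$, so that $\Lambda=2\beta/e<1$. The elementary vector

$$\xi_0=U(v_1+D')-m$$

has mean zero and covariance $\int xx^\top\nu(\mathrm dx)$.

Condition on $v_1$, and choose $a$ as above for $x=v_1/\sqrt e$. With $R=|a\cdot D'|+|a\cdot m|$, we have $a\cdot\xi_0\ge\sqrt e\,U-R$. By the Cauchy–Schwarz inequality,

$$\mathbb E[R\mid v_1]\le2\int|a\cdot v|\,\rho(\mathrm dv)\le\frac4{\sqrt e}\sqrt{\beta\,a^\top\Sigma a}\le3B.$$

The vector $\xi_0$ lies outside the closure $\overline\Xi$ whenever $U>(1+R)/\sqrt e$. Since $U$ is independent of $(v_1,D')$ and $(1+R)^\Lambda\le1+\Lambda R$,

$$\mathbb P(\xi_0\notin\overline\Xi)\ge1-e^{-\Lambda/2}(1+3\Lambda B)\ge\frac\beta e-\frac{\beta^2}{2e^2}-\frac{6\beta B}e\ge\frac\beta e(1-7B).$$

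It remains to match the covariance. Write $\Sigma-\int xx^\top\nu(\mathrm dx)=\sum_iw_iw_i^\top$. Let $\eta_\varepsilon$ be an independent centered elementary vector with driving measure $\varepsilon^2\sum_i(\delta_{w_i/\varepsilon}+\delta_{-w_i/\varepsilon})$. The distribution of $\xi_0+\eta_\varepsilon$ belongs to $\mathscr L(0,\Sigma)$. For each fixed $u$, the exponent (6) of $\eta_\varepsilon$ is $O(\varepsilon^2\log(1/\varepsilon))$, so $\eta_\varepsilon\to0$ in probability. As the complement of $\overline\Xi$ is open, $B_{\mathrm L}\ge\mathbb P(\xi_0\notin\overline\Xi)$. Now let $\beta\uparrow B$. □

## 5 The sharp inequality

### 5.1 Extremal distributions

Let $\lambda=\Lambda/2$ and $Y=\sum_{j\ge1}t_j^2$, with $t_j$ as in (7). Then $Y-1$ has the generalized Dickman distribution with parameter $\lambda$. The following formula is classical [2]; we include its short proof.

**Lemma 3** *We have $\mathbb EY^{-\lambda}=e^{-\gamma\lambda}/\Gamma(1+\lambda)$.*

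*Proof* The Laplace transform of $Y-1$ is $\ell(u)=\exp(-\lambda\int_0^u(1-e^{-t})\,\mathrm dt/t)$. It satisfies $(u^\lambda\ell(u))'=\lambda u^{\lambda-1}e^{-u}\ell(u)$, and $u^\lambda\ell(u)\to e^{-\gamma\lambda}$ as $u\to\infty$. The claim follows from $\mathbb EY^{-\lambda}=\Gamma(\lambda)^{-1}\int_0^\infty u^{\lambda-1}e^{-u}\ell(u)\,\mathrm du$. □

*Proof of Theorem 3(iii)* Let $\lambda$ attain the minimum in (4). It is positive, since $q(\lambda,s)<1$ for small $\lambda>0$. Put $h^2=s/\lambda\ge1$. Let $\xi_n$ be centered and elementary, with a driving measure of mass $2\lambda$ spread uniformly over the sphere of radius $h$. Then $m=0$ and $\mathbb E|\xi_n|^2=s$.

Conditionally on $(t_j)$, the variable $|S|^2$ has mean $h^2Y$ and variance at most $2h^4Y^2/n$. Since $h^2Y\ge1$, equation (7) and Lemma 3 give

$$\mathbb P(|\xi_n|<1)=\mathbb E\min\{1,|S|^{-2\lambda}\}\ \longrightarrow\ \mathbb E(h^2Y)^{-\lambda}=q(\lambda,s).\qquad\square$$

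### 5.2 Optimality

In the distributions just constructed, the vectors $v_j$ have equal length and are asymptotically orthogonal. We must show that nothing is gained by aligning them, varying their lengths, adding small jumps or moving the mean. We begin with a first-order estimate.

**Lemma 4 (Single jump estimate)** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$, independent of $n$, such that every elementary $\xi$ with $\mathbb E|\xi|^2=s$ satisfies*

$$\mathbb P(|\xi|\ge1)\le\int\log_+|v|\,\rho(\mathrm dv)+\varepsilon s+C_\varepsilon s^{3/2}.$$

*Proof* Choose $\eta\in(0,1/2)$ and a smooth function $w:[0,\infty)\to[0,1]$ that equals $0$ on $[0,1-\eta]$ and $1$ on $[1,\infty)$. Let $g(x)=\int_0^{|x|}w(r)\,\mathrm dr/r$. For sufficiently small $\eta$ we have $g(x)\le\log_+|x|+\varepsilon|x|^2/2$.

The function $g$ vanishes for $|x|\le1/2$, and the first three derivatives of its radial profile are bounded. Hence $\nabla^2g$ is Lipschitz in operator norm and $|\nabla g(x)|\le C|x|^2$, with constants depending only on $w$. Taylor's formula gives

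$$\Delta(v)=\int_0^1(1-t)\,\mathbb E[v^\top\nabla^2g(\xi+tv)v]\,\mathrm dt\le g(v)+C|v|^2\sqrt s.$$

Also, $|\mu\cdot\mathbb E\nabla g(\xi)|\le Cs^{3/2}$. Insert these estimates into (8), and use $x\cdot\nabla g(x)=w(|x|)$ and $\int|v|^2\rho(\mathrm dv)\le2s$. □

*Proof of Theorem 3(i) and (ii)* By affine invariance and Lemma 1, it suffices to prove (5) for elementary vectors with $c=0$ and $r=1$. If no $s_0$ exists, there is a sequence of elementary vectors, in arbitrary dimensions, with

$$s=\mathbb E|\xi|^2\to0,\qquad\mathbb P(|\xi|\ge1)>G(s).$$

All asymptotic notation refers to this sequence, and inequalities are asserted for all sufficiently late terms.

*Step 1: The structure of a counterexample.* Lemma 4 and $G(s)=s/e+O(s^2)$ imply

$$\frac{|\mu|^2}e+\int\Big(\frac{|v|^2}{2e}-\log_+|v|\Big)\rho(\mathrm dv)=o(s).$$

The integrand is nonnegative. After division by $|v|^2$, it is bounded away from zero when $|v|$ lies outside any fixed neighborhood of $\sqrt e$. Such $v$ therefore contribute only $o(s)$ to $\int|v|^2\rho(\mathrm dv)$.

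Split $\rho=\rho_0+\rho_1$ into its restrictions to $\{|v|\le1\}$ and $\{|v|>1\}$. From now on $\Lambda=2\lambda$, $m$, $U$, $S$, $t_j$, $v_j$ and $Y$ refer to $\rho_1$. Define

$$h^2=\mathbb E|v_1|^2,\qquad b=\mathbb Ev_1/h,\qquad\tau=\tfrac12\int|v|^2\rho_0(\mathrm dv).$$

Then $|b|\le1$ and $m=\Lambda hb$, and

$$s=\lambda h^2+\tau+|\mu|^2,\qquad\tau+|\mu|^2=o(s),\qquad\lambda/s\to1/e,\qquad h^2\to e. \tag{11}$$

We can write $\xi=\zeta+US$ with $\zeta=\mu-m+Z$. Here $Z$ is centered and elementary with driving measure $\rho_0$, is independent of $(U,S)$, and satisfies $\mathbb E|Z|^2=\tau$. Thus

$$\mathbb P(|\xi|<1)=\mathbb EF(\zeta),\qquad F(z)=\mathbb P(|z+US|<1).$$

*Step 2: A pointwise inequality.* For $|z|<1$, let $d$ be the distance from $z$ to the unit sphere in the direction $\omega=S/|S|$, with $\omega$ an arbitrary unit vector if $S=0$. Integrating over $U$ gives

$$F(z)=\mathbb E\exp\big(-\Lambda\log_+(|S|/d)\big). \tag{12}$$

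Put $H=h^2Y$ and $F_0=\mathbb EH^{-\lambda}$. By Lemma 3, $F_0=q(\lambda,\lambda h^2)$. In particular, $F_0\le1$ and $F_0\to1$.

Let $\mathbb E'$ denote expectation under the probability measure with density $H^{-\lambda}/F_0$. This density depends only on $(t_j)$ and is at most $1+o(1)$. Since $e^{-u}\ge1-u$,

$$F(z)\ge F_0\Big(1-\Lambda\,\mathbb E'\big[\log_+(|S|/d)-\tfrac12\log H\big]\Big). \tag{13}$$

Write $x=|S|/\sqrt H$. We claim that there is an absolute constant $C$ such that, for $|z|\le1/2$,

$$\log_+(|S|/d)-\tfrac12\log H\le\frac{x^2-1}2+\frac{z\cdot S}{\sqrt H}+C|z|^2-N, \tag{14}$$

where

$$N=\min\Big\{\frac{(x-1)^2}4,\ \frac{x^2}4+\frac{\log H-1}2\Big\}.$$

Indeed, $d=-z\cdot\omega+\sqrt{1-|z|^2+(z\cdot\omega)^2}\ge1-z\cdot\omega-|z|^2\ge1/4$. Hence $-\log d\le z\cdot\omega+C_0|z|^2$ for an absolute constant $C_0$. If $|S|\ge d$, then (14) follows from

$$\log x\le\frac{x^2-1}2-\frac{(x-1)^2}2,\qquad z\cdot\omega\le\frac{z\cdot S}{\sqrt H}+\frac{(x-1)^2}4+|z|^2.$$

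If $|S|<d$, it follows from $z\cdot S/\sqrt H\ge-x^2/4-|z|^2$ and the second term in the definition of $N$.

*Step 3: The remainder satisfies $\mathbb E'N\ge0$.* The variable $N$ can be negative only if $x^2<2(1-\log H)$. Since $H=h^2Y\ge h^2\to e$, there is a deterministic $\eta=o(1)$ such that $N\ge-\eta$ and

$$\{N<0\}\subseteq A:=\{Y\le1+\eta,\ |S|\le\eta\}.$$

For $c\in\{1/2,3/4\}$, consider the map that replaces $t_j$ by $ct_j$ for all $j\ge2$. The variable $t_2$ has density $\Lambda u^{\Lambda-1}$ on $(0,1)$ and is independent of $(t_j/t_2)_{j\ge2}$ and $(v_j)$. The law of the transformed configuration is therefore at most $c^{-\Lambda}\le2$ times the original law.

The map changes $S$ into $(1-c)v_1+cS$ and does not increase $Y$. As $|v_1|>1$, it changes $x$ into

$$(1+o(1))\,(1-c)|v_1|/\sqrt e,$$

uniformly on $A$. Both resulting values exceed $1/7$, and their ratio tends to $2$. At least one of them is therefore at distance at least $1/4$ from $1$. Hence one of the two transformed configurations lies in $A^*=\{N\ge1/200,\ Y\le2\}$, and $\mathbb P(A)\le4\,\mathbb P(A^*)$.

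The density of $\mathbb E'$ is at most $2$ everywhere and at least $1/2$ on $A^*$. It follows that

$$\mathbb E'N\ge\Big(\frac1{400}-8\eta\Big)\mathbb P(A^*)\ge0.$$

*Step 4: A lower bound for $F$.* Under $\mathbb E'$ the vectors $v_j$ retain their distribution, and they remain independent of one another and of $(t_j)$. Thus

$$\mathbb E'\frac{x^2-1}2=\theta|b|^2,\qquad\mathbb E'\frac S{\sqrt H}=\chi b,$$

where $\theta=\mathbb E'[\sum_{j<k}t_jt_k/Y]$ and $\chi=\mathbb E'[\sum_jt_j/\sqrt Y]$. We have $1\le\sum_jt_j/\sqrt Y\le\sum_jt_j$ and $\mathbb E\sum_jt_j=1+\Lambda$, so $\chi\to1$. Furthermore,

$$\mathbb E\sum_{j<k}\frac{t_jt_k}Y\le\mathbb E\sum_{k\ge2}\frac{t_k}{1+t_k^2}+\mathbb E\sum_{2\le j<k}t_jt_k=\frac\pi4\Lambda+\frac{\Lambda^2}2,$$

so $\theta\le(\pi/4+o(1))\Lambda$. Combining (13), (14) and Step 3 gives, for $|z|\le1/2$,

$$F(z)\ge F_0-\Lambda F_0\Psi(z),\qquad\Psi(z)=\theta|b|^2+\chi\,b\cdot z+C|z|^2.$$

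For $1/2<|z|\le0.95$ we have $d\ge1/20$, and (12) gives $F(z)\ge1-20\Lambda\,\mathbb E|S|\ge F_0-40\Lambda$. Enlarge $C$ so that $F_0\Psi(z)\ge40$ whenever $|z|>1/2$. Since also $F\ge0$, we then have, for every $z$,

$$F(z)\ge F_0-\Lambda F_0\Psi(z)-\mathbf 1_{\{|z|>0.95\}}. \tag{15}$$

*Step 5: Averaging over $\zeta$.* Because $|\mu-m|\to0$, Lemma 4 applied to $Z/0.9$ gives

$$\mathbb P(|\zeta|>0.95)\le\mathbb P(|Z|\ge0.9)\le\big(2\log(10/9)+o(1)\big)\tau\le\tau/4.$$

Here we used $\log_+(t/0.9)\le t^2\log(10/9)$ for $0\le t\le1$.

Next, $\mathbb E\zeta=\mu-\Lambda hb$ and $\mathbb E|\zeta|^2\le\tau+2|\mu|^2+2\Lambda^2h^2|b|^2$. Therefore

$$\begin{aligned}\Lambda\,\mathbb E\Psi(\zeta)&\le-\Big(\sqrt e-\frac\pi4-o(1)\Big)\Lambda^2|b|^2+(1+o(1))\Lambda|b||\mu|+O(\Lambda)(\tau+|\mu|^2)\\&\le\frac{|\mu|^2}{4\sqrt e-\pi}+o(1)(\tau+|\mu|^2),\end{aligned}$$

where the second line maximizes over $\Lambda|b|$. Since $4\sqrt e-\pi>3$, inequality (15) yields

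$$\mathbb P(|\xi|<1)\ge F_0-\tfrac13(\tau+|\mu|^2).$$

Finally, (11) gives

$$F_0=q(\lambda,s)\Big(1-\frac{\tau+|\mu|^2}s\Big)^{-\lambda}\ge q(\lambda,s)+\Big(\frac1e-o(1)\Big)(\tau+|\mu|^2).$$

As $1/e>1/3$ and $\lambda\le s$, we obtain $\mathbb P(|\xi|<1)\ge q(\lambda,s)\ge1-G(s)$. This contradicts the choice of the sequence. □

## 6 Discussion and extensions

*The role of self-decomposability.* Unimodality and infinite divisibility together do not give a dimension-free factor below one. Let $K$ be Poisson with mean $\lambda$, let $X\in\mathbb R^n$ be an independent standard normal vector, and put $\xi=\sqrt{tK/n}\,X$ for $t>1$. This vector is infinitely divisible. It is also a scale mixture of centered normal vectors, and hence both star-unimodal and central convex unimodal [5]. Yet $\mathbb E|\xi|^2=t\lambda$, while $\mathbb P(|\xi|\ge1)\to1-e^{-\lambda}$ as $n\to\infty$. The ratio of these quantities approaches one as $t\downarrow1$ and $\lambda\downarrow0$.

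*Chance constraints.* By Theorem 2,

$$B\le\frac{e\varepsilon}{1+7e\varepsilon}\quad\Longrightarrow\quad\mathbb P(\xi\in\Xi)\ge1-\varepsilon\quad\text{for all }\mathbb P\in\mathscr L(\mu,\Sigma). \tag{16}$$

Any method for individual or joint chance constraints under mean and covariance information can therefore exploit self-decomposability by adjusting its risk level. The lower bound in (3) shows that the adjusted level is optimal up to a factor $1+O(\varepsilon)$. The implication holds separately for each pair $(\mu,\Sigma)$ with $\Sigma\succ0$, so it also applies when the moments are ambiguous.

*Comparison with star-unimodality.* Consider the example of [19, Lemma 4], in which $\Sigma=(\sigma^2/n)\mathbb I$ and $\Xi=\{x:\max_i|x_i-\mu_i|<\kappa\sigma\}$. For large $\kappa$, the Chebyshev bound is $1/\kappa^2$, and the star-unimodal bound with mode $\mu$ is $c_n/\kappa^2$. Theorem 2 gives $1/(e(\kappa^2-7))$ for $\kappa^2>7$. Table 1 lists the resulting safety factors.

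| Assumption | $\varepsilon=10^{-2}$ | $\varepsilon=10^{-3}$ |
|---|---|---|
| Moments only | 10.00 | 31.62 |
| Star-unimodal, $n=100$ | 9.61 | 30.40 |
| Star-unimodal, $n=10$ | 8.36 | 26.44 |
| Unimodal, $n=1$ | 6.67 | 21.08 |
| Self-decomposable, any $n$ | 6.62 | 19.36 |

**Table 1** Values of $\kappa$ at which the respective bounds equal $\varepsilon$, rounded to two decimals.

## 7 Conclusion

For rare exits from a convex set, self-decomposability reduces the generalized Chebyshev bound $B$ by the factor $1/e$, up to an explicit relative error $O(B)$ that does not depend on the dimension. At sufficiently small levels, the best dimension-free inequality is given by (4), and it is approached by distributions with orthogonal jumps.

Two limitations remain. We have not estimated $s_0$, so the inequality with an explicit numerical range is (3) rather than (5). Moreover, unlike the SDP of [19], Theorem 2 does not evaluate the worst-case probability for an individual polytope exactly. The largest admissible $s_0$ and the complexity of computing $B_{\mathrm L}$ exactly are left open.
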